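\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,lmodern}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Universality of Simple Trust-Region Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirotenko recently proved that the classical trust-region method minimizes a
convex function with $\nu$-H\"older Hessian to accuracy $\varepsilon$ in
$\mathcal O(\varepsilon^{-1/(1+\nu)})$ iterations. We give a short,
self-contained proof of the abstract theorem behind this result, with the same
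constants. The proof sums one inequality that holds at every iteration, whether
the step is accepted or not. It solves no recurrence and needs no separate
analysis of the successful iterations. One further computation, without Lagrange
multipliers, verifies the hypothesis of the theorem for both the classical and
the modified acceptance ratio. The argument also yields a sharper bound, whose
leading term no longer contains the initial radius or the initial function gap.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space of finite dimension. This note concerns the
problem
\begin{equation}
  \min_{x\in H} f(x), \tag{P}
\end{equation}
where $f$ attains its minimum $f_\star$ and has a Hessian that is H\"older
continuous with exponent $\nu\in[0,1]$ and constant $L_\nu$. A method is
\emph{universal under convexity} if, given neither $\nu$ nor $L_\nu$, it reaches
$f(x_k)-f_\star\le\varepsilon$ for convex $f$ within
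$\mathcal O(\varepsilon^{-1/(1+\nu)})$ iterations.

The main theorem of Sirotenko \cite[Section~4.2, Theorem~8]{Sir26} gives an
explicit bound of this order for ratio-test trust-region methods in which small
radii produce very successful steps. It implies that the basic inexact method
and a variant called UniCAT are universal under convexity
\cite[Theorems~13 and~20]{Sir26}. Our purpose is to prove these results more
simply.

The idea is to measure progress in units of iterations. A rejected step shrinks
the radius by at least a fixed factor, so we measure the radius by its logarithm.
An accepted step taken at function gap $u$ lowers the gap by at least some amount
$h(u)$, so we measure the gap by $\int du/h(u)$. A weighted sum of the two
quantities then drops by at least one at every iteration.

\paragraph{Related literature}
Trust-region methods are treated in the monographs \cite{CGT00,CGT22}. For convex
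functions with Lipschitz gradient, the bound $\mathcal O(\varepsilon^{-1})$ is
proved in \cite{GYY16}; see \cite{DHKO26} for generalized smoothness. For
Lipschitz Hessians, \cite{Jia23} obtains $\mathcal O(\varepsilon^{-1/2})$ with a
regularized model and gradient-dependent radii. The modified ratio used in UniCAT
is due to Hamad and Hinder \cite{HH24}.

The closest work is \cite{Sir26}, from which we keep two ideas. The first is to
test the model on the segment from the iterate to a minimizer. This device comes
from the analysis of regularized Newton methods \cite{NP06,CGT12,GN17}. The second
is to bound the radius from below in terms of the gap. Both are proved here in a
few lines.

Our summation also has precedents. The logarithm of the radius underlies the usual
count of rejected steps \cite[Lemma~2.3.1]{CGT22}. Bounding a hitting time by
$\int du/h(u)$ is familiar from probabilistic recurrences \cite{KUW88} and
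variable drift analysis \cite{Len17}. Other potentials that combine the objective
with a radius parameter appear in \cite{BCMS19,RB26}.

\paragraph{Literature gap}
The only proof of the main theorem that we know is the original one. It shows
that there are infinitely many successful iterations, solves a nonlinear
recurrence along them, and converts the resulting rate into a count of all
iterations. To solve the recurrence, it weakens each estimate to a pure power of
the gap. This brings the initial radius and gap into the leading constant.

\paragraph{Contributions}
First, we replace those three stages by the single inequality \eqref{eq:key}. The
complete proof of the main theorem, with its original constants, is in
Section~\ref{sec:main}. Second, we verify its hypothesis for both algorithms at
once in Section~\ref{sec:variants}. Third, since no pure powers are needed, we
obtain the sharper bound \eqref{eq:sharp}. Table~\ref{tab:comparison} compares the
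two proofs. For completeness, Section~\ref{sec:other} derives the nonconvex and
local theorems proved in \cite{Sir26} from the same computations; the main theorem
does not depend on that section.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}XXX@{}}
\toprule
\textbf{Step} & \textbf{In \cite{Sir26}} & \textbf{Here}\\
\midrule
Model decrease & Lemma 7 & Same idea, Lemma~\ref{lem:model}\\
Lower bound on the radius & Lemma 9 & Same idea, \eqref{eq:floor}\\
Infinitely many successes, rate along them, count of rejections
  & Lemmas 5, 10 and 6 & One inequality, \eqref{eq:key}\\
Small radii are very successful & Lemmas 12 and 19
  & One computation, Lemma~\ref{lem:small}\\
Subproblem multipliers, Cauchy decrease & Theorem 2 and Lemma 3 & Not used\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the convex complexity analysis.}
\label{tab:comparison}
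\end{table}

\paragraph{Limitations}
The algorithms are those of \cite{Sir26}. In particular, UniCAT still requires
exact subproblem solutions. We prove no lower bounds.

\section{Algorithmic framework}

At an iterate $x_k$, put $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$ and
\[
  m_k(s):=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle H_ks,s\rangle .
\]
Given a radius $\Delta_k$ and a step $s_k$, the actual, predicted and best
predicted decreases are
\[
  a_k:=f(x_k)-f(x_k+s_k),\qquad p_k:=m_k(0)-m_k(s_k),\qquad
  p_k^\star:=m_k(0)-\min_{\|s\|\le\Delta_k}m_k(s).
\]
We also write $\psi_k:=\min\{\|g_k\|,\|\nabla f(x_k+s_k)\|\}$.

\begin{algo}[Trust-region framework of \cite{Sir26}]\label{alg}
Choose $x_0\in H$, $\Delta_0>0$, $\vartheta\ge0$, $\kappa\in(0,1]$,
$0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For
$k=0,1,\dots$:
\begin{enumerate}
\item Stop if $g_k=0$. Otherwise find $s_k$ with
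\begin{equation}\label{eq:step}
  \|s_k\|\le\Delta_k,\qquad p_k\ge\kappa p_k^\star .
\end{equation}
\item Compute $\rho_k:=a_k/\bigl(p_k+\frac\vartheta2\psi_k\|s_k\|\bigr)$. If
$\rho_k\ge\eta_1$, \emph{accept} the step and set $x_{k+1}=x_k+s_k$. Otherwise
\emph{reject} it and set $x_{k+1}=x_k$.
\item Choose
\[
  \Delta_{k+1}\in
  \begin{cases}
    [\gamma_1\Delta_k,\gamma_2\Delta_k] & \text{if }\rho_k<\eta_1,\\
    [\gamma_2\Delta_k,\Delta_k] & \text{if }\eta_1\le\rho_k<\eta_2,\\
    [\Delta_k,\gamma_3\Delta_k] & \text{if }\rho_k\ge\eta_2
      \text{ (a \emph{very successful} step)}.
  \end{cases}
\]
\end{enumerate}
\end{algo}

\paragraph{Two variants of Algorithm~\ref{alg}}
\emph{Variant I}, the basic inexact method, has $\vartheta=0$ and arbitrary
$\kappa$; in \cite{Sir26}, $\kappa=1/(1+\bar\tau)$. \emph{Variant II}, or UniCAT,
has $\vartheta>0$, $\kappa=1$ and $\eta_2<1/(1+\vartheta/2)$. In both variants,
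\[
  \sigma:=1-\eta_2(1+\vartheta/2)>0 .
\]

\section{Assumptions and preliminaries}

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $f$ is of class $C^2$, its set $X_\star$ of minimizers is nonempty,
and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_\nu\|x-y\|^\nu$ for all $x,y\in H$, where
$L_\nu>0$ and $\nu\in[0,1]$.
\end{assumption}

\begin{assumption}[Convex regime]\label{ass:convex}
Assumption~\ref{ass:smooth} holds, $f$ is convex, and
\[
  D:=\sup\{\operatorname{dist}(x,X_\star):f(x)\le f(x_0)\}<\infty .
\]
\end{assumption}

We write $\log_+:=\max\{0,\log\}$ and use the constants
\[
  \alpha:=\frac1{1+\nu},\qquad C_g:=\frac{L_\nu}{1+\nu},\qquad
  C_f:=\frac{C_g}{2+\nu},\qquad \ell:=|\log\gamma_2|,\qquad
  \Gamma:=1+\frac{\log\gamma_3}{\ell}.
\]
Integrating the H\"older condition along a segment, once and then twice, gives the
Taylor bounds
\begin{equation}\label{eq:taylor}
  \|\nabla f(x_k+s)-\nabla m_k(s)\|\le C_g\|s\|^{1+\nu},\qquad
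  |f(x_k+s)-m_k(s)|\le C_f\|s\|^{2+\nu}.
\end{equation}

Let $F_k:=f(x_k)-f_\star$ and $k(\varepsilon):=\inf\{k:F_k\le\varepsilon\}$. We
assume $F_0>0$, since otherwise the algorithm stops at once; then $D>0$. If
$g_k\ne0$, the origin is not a local minimizer of $m_k$, so
$p_k\ge\kappa p_k^\star>0$. Hence $\rho_k$ is well defined, and every accepted
step satisfies
\begin{equation}\label{eq:accepted}
  F_k-F_{k+1}\ge\eta_1\kappa p_k^\star .
\end{equation}
In particular, $(F_k)$ is nonincreasing.

\section{A telescoping complexity mechanism for the convex regime}
\label{sec:main}

\subsection{A model decrease property}

\begin{lemma}[Model decrease]\label{lem:model}
Let Assumption~\ref{ass:convex} hold and put
$b_0:=\bigl((1-\eta_2)/(2C_fD)\bigr)^\alpha$. Then
\[
  p_k^\star\ge\frac{1+\eta_2}{2D}\,tF_k
  \qquad\text{whenever}\qquad 0\le t\le\min\{\Delta_k,D,b_0F_k^\alpha\}.
\]
\end{lemma}

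\begin{proof}
Choose $x_\star\in X_\star$ with $\|x_\star-x_k\|\le D$, and let
$s:=(t/D)(x_\star-x_k)$. Then $\|s\|\le t\le\Delta_k$. By \eqref{eq:taylor} and
convexity,
\[
  p_k^\star\ge f(x_k)-f(x_k+s)-C_ft^{2+\nu}
  \ge\frac tD\bigl(F_k-C_fDt^{1+\nu}\bigr).
\]
Finally, $t\le b_0F_k^\alpha$ means that $C_fDt^{1+\nu}\le(1-\eta_2)F_k/2$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Abstract convex complexity]\label{thm:main}
Let Assumption~\ref{ass:convex} hold. Suppose that, for some $b\in(0,b_0]$, every
iteration of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:small}
  \Delta_k\le\min\{D,bF_k^\alpha\}\quad\Longrightarrow\quad\rho_k\ge\eta_2 .
\end{equation}
Put $c:=\eta_1(1+\eta_2)\kappa/(2D)$ and
$r(u):=\min\{\Delta_0,\gamma_1D,\gamma_1bu^\alpha\}$. Then, for
$0<\varepsilon<F_0$,
\begin{equation}\label{eq:integral}
  k(\varepsilon)\le1+\frac\Gamma c\int_\varepsilon^{F_0}\frac{du}{u\,r(u)}
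  +\frac1\ell\log\frac{\Delta_0}{r(\varepsilon)} .
\end{equation}
If also $b\le D/F_0^\alpha$, then, with
$\mu:=\min\{\gamma_1b,\Delta_0/F_0^\alpha\}$ and for every $\varepsilon>0$,
\begin{equation}\label{eq:original}
  k(\varepsilon)\le1+\frac{\Gamma}{\alpha c\mu\,\varepsilon^\alpha}
  +\frac1\ell\log_+\frac{\Delta_0}{\mu\varepsilon^\alpha}.
\end{equation}
\end{theorem}

The last assertion is exactly \cite[Theorem~8]{Sir26}, where $\kappa$, $b$, $\mu$
and $c\mu$ are called $\kappa_{\rm cvx}$, $\beta_{\rm cvx}$, $\mu_{\rm cvx}$ and
$C_{\rm cvx}$. Condition~(i) of that theorem is \eqref{eq:step}. Condition~(ii) is
\eqref{eq:small} with $b\le\min\{b_0,D/F_0^\alpha\}$, in which case
$\min\{D,bF_k^\alpha\}=bF_k^\alpha$.

\begin{proof}
Let $x_K$ be any iterate with $F_K>\varepsilon$, and let $k<K$. If
$\rho_k\ge\eta_2$, then $\Delta_{k+1}\ge\Delta_k$. Otherwise \eqref{eq:small}
gives $\Delta_{k+1}\ge\gamma_1\Delta_k\ge r(F_k)$. Since $r(F_k)$ is nonincreasing
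in $k$ and $r(F_0)\le\Delta_0$, induction yields
\begin{equation}\label{eq:floor}
  \Delta_k\ge r(F_k)\qquad(0\le k\le K).
\end{equation}
We claim that every iteration $k<K$ satisfies
\begin{equation}\label{eq:key}
  1\le\frac\Gamma c\int_{F_{k+1}}^{F_k}\frac{du}{u\,r(u)}
  +\frac1\ell\log\frac{\Delta_k}{\Delta_{k+1}} .
\end{equation}
For a rejected step, the first term is zero and the second is at least $1$. For an
accepted step, \eqref{eq:accepted} and Lemma~\ref{lem:model} with $t=r(F_k)$ give
$F_k-F_{k+1}\ge cF_kr(F_k)$. As the integrand is decreasing, the first term is
then at least $\Gamma$. The second is at least $-(\log\gamma_3)/\ell=1-\Gamma$.
This proves the claim.

Sum \eqref{eq:key} over $k<K$. Since $F_K>\varepsilon$ and
$\Delta_K\ge r(\varepsilon)$, we find that $K+1$ is at most the right-hand side of
\eqref{eq:integral}. By convexity, the algorithm cannot stop while the gap is
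positive. Hence $k(\varepsilon)$ is finite, and $K=k(\varepsilon)-1$ gives
\eqref{eq:integral}.

If $b\le D/F_0^\alpha$, then $r(u)\ge\mu u^\alpha$ on $(0,F_0]$. Inserting this
into \eqref{eq:integral} gives \eqref{eq:original} for $\varepsilon<F_0$. For
$\varepsilon\ge F_0$ we have $k(\varepsilon)=0$.
\end{proof}

\section{Analysis of the two variants under convexity}\label{sec:variants}

To apply Theorem~\ref{thm:main}, it remains to verify \eqref{eq:small}.

\begin{lemma}[Small radii, both variants]\label{lem:small}
Let Assumption~\ref{ass:convex} hold. Variants I and II satisfy \eqref{eq:small}
with
\[
  b:=\Bigl(\frac{\sigma\kappa}{2DE}\Bigr)^\alpha\le b_0,
  \qquad\text{where}\quad E:=C_f+\tfrac12\eta_2\vartheta C_g .
\]
\end{lemma}

\begin{proof}
We have $b\le b_0$ because $\sigma\kappa\le1-\eta_2$ and $E\ge C_f$.

In Variant II, let $v:=\nabla m_k(s_k)$. By first-order optimality, $s_k$
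minimizes $\langle v,\cdot\rangle$ over the trust region, so
$\langle v,s_k\rangle=-\Delta_k\|v\|$. Convexity of $m_k$ gives
$p_k\ge-\langle v,s_k\rangle\ge\|v\|\|s_k\|$. By \eqref{eq:taylor}, therefore,
$\psi_k\|s_k\|\le p_k+C_g\|s_k\|^{2+\nu}$. Variant I needs no such estimate, since
$\vartheta=0$. Using $a_k\ge p_k-C_f\|s_k\|^{2+\nu}$, we obtain in both variants
\begin{equation}\label{eq:margin}
  a_k-\eta_2\bigl(p_k+\tfrac\vartheta2\psi_k\|s_k\|\bigr)
  \ge\sigma p_k-E\|s_k\|^{2+\nu}.
\end{equation}
If $\Delta_k\le\min\{D,bF_k^\alpha\}$, then Lemma~\ref{lem:model} with
$t=\Delta_k$ gives
\[
  \sigma p_k\ge\frac{\sigma\kappa}{2D}F_k\Delta_k
  =Eb^{1+\nu}F_k\Delta_k\ge E\Delta_k^{2+\nu}.
\]
So the left-hand side of \eqref{eq:margin} is nonnegative, that is,
$\rho_k\ge\eta_2$.
\end{proof}

Thus both variants satisfy
$k(\varepsilon)=\mathcal O(\varepsilon^{-1/(1+\nu)})$, which proves
\cite[Theorems~13 and~20]{Sir26}. Keeping track of the constants in
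\eqref{eq:integral} gives more.

\begin{theorem}[Universal complexity under convexity]\label{thm:sharp}
Let Assumption~\ref{ass:convex} hold. For either variant and $0<\varepsilon<F_0$,
\begin{equation}\label{eq:sharp}
  k(\varepsilon)\le C\left[
  \Bigl(\frac{L_\nu D^{2+\nu}}{\varepsilon}\Bigr)^{\frac1{1+\nu}}
  +\max\Bigl\{1,\frac D{\Delta_0}\Bigr\}\log\frac{F_0}\varepsilon
  +\log_+\frac{\Delta_0}D+1\right],
\end{equation}
where $C$ depends only on $\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3,\kappa$ and
$\vartheta$.
\end{theorem}

\begin{proof}
Take $b$ from Lemma~\ref{lem:small}. Since $2E\le(1+\vartheta)L_\nu$ and
$\alpha\le1$,
\[
  z:=\frac D{b\varepsilon^\alpha}
  \le\frac{1+\vartheta}{\sigma\kappa}
  \Bigl(\frac{L_\nu D^{2+\nu}}\varepsilon\Bigr)^\alpha .
\]
The definition of $r$ gives
$\gamma_1D/r(u)\le\max\{1,D/\Delta_0\}+D/(bu^\alpha)$ and
$r(\varepsilon)=\min\{\Delta_0,\gamma_1D,\gamma_1D/z\}$. As $\alpha\ge\frac12$,
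\[
  \gamma_1D\int_\varepsilon^{F_0}\frac{du}{u\,r(u)}
  \le\max\Bigl\{1,\frac D{\Delta_0}\Bigr\}\log\frac{F_0}\varepsilon+2z,
  \qquad
  \log\frac{\Delta_0}{r(\varepsilon)}\le\log_+\frac{\Delta_0}{\gamma_1D}+z .
\]
Substitute these into \eqref{eq:integral}, and recall that
$cD=\eta_1(1+\eta_2)\kappa/2$.
\end{proof}

\begin{remark}
The leading term of \eqref{eq:original} is at least
$\max\{1,D/\Delta_0\}(F_0/\varepsilon)^\alpha$, however small $L_\nu$ is. In
\eqref{eq:sharp}, the factor $D/\Delta_0$ multiplies only a logarithm. For a convex
quadratic, for example, letting $L_\nu\downarrow0$ in \eqref{eq:sharp} gives linear
convergence. For $\nu=1$, the leading term $(L_1D^3/\varepsilon)^{1/2}$ has the
same form as that of the regularized method in \cite[Theorem~3.2]{Jia23}.
\end{remark}

\section{Analysis in the nonconvex and local regimes}\label{sec:other}

We now drop convexity and recover \cite[Theorems~14, 18 and~21]{Sir26}.

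\subsection{First-order complexity in the nonconvex regime}

The estimate of the step length below follows \cite[Lemma~2]{HH24} and
\cite[Lemma~16]{Sir26}, with a symmetry argument in place of multipliers.

\begin{theorem}[Nonconvex complexity of Variant II]
Let Assumption~\ref{ass:smooth} hold, and run Variant II with
$\eta_2<1/(1+\vartheta)$. For $\varepsilon>0$, put
\[
  M:=\frac{2C_f+(1-\eta_2)C_g}{1-\eta_2(1+\vartheta)},\qquad
  \delta:=\min\{\Delta_0,\gamma_1(\varepsilon/M)^\alpha\}.
\]
If $\psi_k>\varepsilon$ for all $k<K$, then
\[
  K\le\frac{2\Gamma F_0}{\eta_1\vartheta\varepsilon\delta}
  +\frac1\ell\log\frac{\Delta_0}\delta
  =\mathcal O\bigl(\varepsilon^{-(2+\nu)/(1+\nu)}\bigr).
\]
\end{theorem}

\begin{proof}
Let $k<K$ and $v:=\nabla m_k(s_k)$. As before,
$\langle v,s_k\rangle=-\Delta_k\|v\|$. Also $\langle g_k,s_k\rangle\le0$, because
$m_k(s_k)\le m_k(-s_k)$. Thus $2p_k=-\langle g_k+v,s_k\rangle\ge\|v\|\|s_k\|$, and
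\eqref{eq:taylor} gives $\psi_k\|s_k\|\le2p_k+C_g\|s_k\|^{2+\nu}$. If
$\rho_k<\eta_2$, then also
\[
  2(1-\eta_2)p_k\le2C_f\|s_k\|^{2+\nu}+\eta_2\vartheta\psi_k\|s_k\| ,
\]
and eliminating $p_k$ gives $\psi_k\le M\|s_k\|^{1+\nu}$. The same bound holds if
$\|s_k\|<\Delta_k$, since then $v=0$ and $C_g\le M$. In either case,
$\|s_k\|\ge\delta/\gamma_1$.

The first case shows that $\Delta_{k+1}\ge\min\{\Delta_k,\delta\}$, so
$\Delta_k\ge\delta$ for $k\le K$. The second then shows that $\|s_k\|\ge\delta$
for $k<K$. Each accepted step therefore lowers $f$ by at least
$h:=\eta_1\vartheta\varepsilon\delta/2$. Hence \eqref{eq:key} holds with first term
$\Gamma(F_k-F_{k+1})/h$. Summing over $k<K$ proves the bound.
\end{proof}

\subsection{Fast local convergence}

Let $s_k^\star$ minimize $m_k$ over the trust region. We use the classical
reduction to Newton's method; see \cite{CGT00}.

\begin{theorem}[Local convergence, both variants]
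Let Assumption~\ref{ass:smooth} hold, and suppose that the iterates of either
variant converge to a local minimizer $x_\star$ with $\nabla^2f(x_\star)\succ0$.
Then $\inf_k\Delta_k>0$ and, for all large $k$,
\[
  \rho_k\ge\eta_2,\qquad \max\{\|s_k\|,\|s_k^\star\|\}<\Delta_k,\qquad
  s_k^\star=-H_k^{-1}g_k .
\]
If moreover $p_k^\star\le(1+\|g_k\|^2)p_k$, as always holds in Variant II, then
$\|x_{k+1}-x_\star\|$ is both $o(\|x_k-x_\star\|)$ and
$\mathcal O(\|x_k-x_\star\|^{1+\nu})$.
\end{theorem}

\begin{proof}
For some $\lambda>0$ and all large $k$, we have $H_k\succeq\lambda I$. Strong
convexity of $m_k$ and optimality of $s_k^\star$ give
\begin{equation}\label{eq:growth}
  \tfrac\lambda2\|s_k^\star\|^2\le p_k^\star\le\tfrac1{2\lambda}\|g_k\|^2,\qquad
  \tfrac\lambda2\|s_k-s_k^\star\|^2\le p_k^\star-p_k .
\end{equation}
Hence $s_k,s_k^\star\to0$ and $p_k\ge\kappa\lambda\|s_k\|^2/8$. By continuity of
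$\nabla^2f$ at $x_\star$, the errors in \eqref{eq:taylor} are $o(\|s\|)$ and
$o(\|s\|^2)$ as $k\to\infty$ and $s\to0$. Since $m_k$ is convex, the derivation of
\eqref{eq:margin} applies, now with right-hand side $\sigma p_k-o(\|s_k\|^2)$.
This is eventually nonnegative. From then on $\rho_k\ge\eta_2$ and the radii do
not decrease. Both steps are therefore eventually interior, and
$s_k^\star=-H_k^{-1}g_k$.

With $e_k:=x_\star-x_k$, it follows that
\[
  x_{k+1}-x_\star=(s_k-s_k^\star)
  +H_k^{-1}\bigl(\nabla f(x_k+e_k)-\nabla m_k(e_k)\bigr).
\]
Under the additional hypothesis, \eqref{eq:growth} bounds the norm of the first
term by $\|g_k\|^2/\lambda=\mathcal O(\|e_k\|^2)$. The norm of the second is
$o(\|e_k\|)$ and at most $C_g\|e_k\|^{1+\nu}/\lambda$.
\end{proof}

\section{Conclusion and outlook}

The universal convex complexity of simple trust-region methods follows from one
comparison step, a lower bound on the radius, and the telescoping inequality
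\eqref{eq:key}. The summation uses only that $r$ is positive and nondecreasing;
the H\"older exponent matters only for the choice of $r$ and the value of the
integral. It would be natural to try the same argument for other moduli of
continuity and for proximal trust-region methods.

\end{document}
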